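# A Short Proof That the Doubly Nonnegative Bound Dominates Konno's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit three upper bounds on the maximum of a convex quadratic function over a polytope: Konno's bound, a linear programming (LP) bound, and the doubly nonnegative (DNN) bound. The main theorem of Qu, Zeng and Lou asserts that each of them is at least as large as the next. We give a short argument, which dualizes the LP once and sums one inequality per column of the lifted matrix. It shows that the DNN bound never exceeds either of the other two. It also shows that the LP bound does not exceed Konno's bound, provided the latter is at least the objective value at the vertex being cut off. This proviso is missing from the original statement, and a two-dimensional example shows that the statement is false without it. The proviso holds for the cuts that deepen Konno's cut, and it can be removed by adding one linear inequality to the relaxation.

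## 1 Introduction

### 1.1 Background

Our setting is the concave quadratic program
$$
\max_{y\in\mathcal F}\ \Phi(y):=y^\top Qy+2d^\top y+\nu,\qquad 
\mathcal F:=\{y\in\mathbb R^k: F^\top y\le w,\ y\ge 0\},\tag{1}
$$
where $Q$ is symmetric positive semidefinite, $F\in\mathbb R^{k\times m}$, and $\mathcal F$ is bounded with nonempty interior. To decide whether the maximum reaches a reference value $\nu_R$, a cutting plane method moves a Karush–Kuhn–Tucker vertex to the origin, so that
$$
w\ge 0,\qquad d\le 0,\qquad \nu<\nu_R. \tag{2}
$$
It then discards a region around the origin on which $\Phi<\nu_R$. Tuy's cut [12] does this with
$$
\tau_i:=\inf\{\eta>0:\Phi(e_i/\eta)\le \nu_R-\delta\},\qquad i=1,\dots,k, \tag{3}
$$
where $0<\delta<\nu_R-\nu$. It leaves the set $\mathcal F_\tau:=\{y\in\mathcal F:\tau^\top y\ge1\}$, which is assumed to be nonempty. Write $\Delta(\theta):=\{y\ge0:\theta^\top y\le 1\}$. A further cut $\theta^\top y\ge1$ is valid if
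$$
\phi^*:=\max\{\Phi(y):y\in\mathcal F_\tau\cap\Delta(\theta)\}
$$
is smaller than $\nu_R$.

Qu, Zeng and Lou [7] certify validity through three upper bounds $\bar\phi^K$, $\bar\phi^L$ and $\bar\phi^D$, which we recall in Section 1.3. Their main theorem [7, Theorem 2] asserts that, for every $\theta>0$,
$$
\bar\phi^K\ \ge\ \bar\phi^L\ \ge\ \bar\phi^D\ \ge\ \phi^*. \tag{4}
$$
The principal consequence is $\bar\phi^K\ge\bar\phi^D$: the DNN bound certifies every cut that Konno's bound certifies.

### 1.2 Related work

The bound $\bar\phi^K$, and its evaluation at the vertices of $\Delta(\theta)$, are due to Konno [3, 4]. The only earlier argument for (4) that we know is the one in [7]. It applies Farkas' lemma at $k$ vertices and symmetrizes the resulting multipliers into a solution of an auxiliary LP (Lemma 8 there). It extends this to a solution of a second LP (Proposition 4), and converts solutions of the latter into bounds on the DNN relaxation (Proposition 3, Corollary 1 and Theorem 2). Qu, Sun and Xu [6] later developed DNN cuts for indefinite objectives.

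The ingredients of our proof are standard. The linear constraints of the DNN relaxation come from the reformulation-linearization technique (RLT) of Sherali and Alameddine [9] and Sherali and Tuncbilek [10]. Duality between multiplier bounds and lifted relaxations is studied by Zamani [13], Zhen et al. [14], and Qiu and Yıldırım [5]. Reading the columns of a lifted matrix as scaled feasible points is the homogenization idea of Balas [1]. That idea underlies the known exactness of RLT for a bilinear function on the product of a simplex and a polytope; see Tawarmalani [11, Section 2], and Davarnia, Richard and Tawarmalani [2] for the associated convex hulls. Lemma 2 below adapts it to Konno's bound and is proved from scratch.

### 1.3 Review on the three bounds

Let $\Psi(x,z):=x^\top Qz+d^\top x+d^\top z+\nu$. *Konno's bound* is
$$
\bar\phi^K:=\max\{\Psi(x,z):x\in\Delta(\theta),\ z\in\mathcal F_\tau\}. \tag{5}
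$$

Put $\hat F:=(F\ \ \theta\ \ {-\tau})$ and $\hat w:=(w^\top,\,1,\,-1)^\top$, so that $\mathcal F_\tau\cap\Delta(\theta)=\{y\ge0:\hat F^\top y\le\hat w\}$. The *LP bound* is
$$
\begin{aligned}
\bar\phi^L:=\min\quad&\hat w^\top\hat q+\nu\\
\text{s.t.}\quad&Q\le\hat\Lambda\hat F^\top+\hat F\hat\Lambda^\top,\\
&2d+2\hat\Lambda\hat w\le\hat F\hat q,\\
&\hat\Lambda\in\mathbb R_+^{k\times(m+2)},\quad \hat q\in\mathbb R_+^{m+2}.
\end{aligned}\tag{6}
$$
This is the program of [7, Section 3.3], with its variables grouped as $\hat\Lambda=(\Lambda\ \ \Lambda_{m+1}\ \ \Lambda_0)$ and $\hat q=(q^\top,\beta,\alpha)^\top$.

The *DNN bound* $\bar\phi^D$, as defined in [7, Section 3.4], is the maximum of
$$
\ell(Y,y):=\langle Q,Y\rangle+2d^\top y+\nu
$$
over symmetric $k\times k$ matrices $Y$ and vectors $y\in\mathbb R^k$ subject to
$$
y\ge0,\qquad \hat F^\top y\le\hat w, \tag{7a}
$$
$$
Y\ge0,\qquad \hat F^\top Y\le\hat wy^\top, \tag{7b}
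$$
$$
\hat F^\top(y\hat w^\top-Y\hat F)\le\hat w(\hat w-\hat F^\top y)^\top, \tag{7c}
$$
$$
\begin{pmatrix}Y&y\\y^\top&1\end{pmatrix}\succeq0. \tag{7d}
$$

### 1.4 Approach and contribution

We work with the pairs $(Y,y)$ instead of the multipliers. The dual of (6) is the DNN relaxation with (7c) and (7d) deleted, so $\bar\phi^L\ge\bar\phi^D\ge\phi^*$ follows from inclusions of feasible sets. Both comparisons with $\bar\phi^K$ come from one sum over the columns of $Y$. The only external result we need is LP duality, and the principal inequality $\bar\phi^K\ge\bar\phi^D$ does not even use that.

One part of (4) cannot be proved as stated, because **the inequality $\bar\phi^K\ge\bar\phi^L$ is false in general**. What we establish is the following.

1. All the other comparisons contained in (4), including $\bar\phi^K\ge\bar\phi^D$, hold for every $\theta>0$. So does $\max\{\bar\phi^K,\nu\}\ge\bar\phi^L$ (Theorem 1).
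2. The maximum with $\nu$ can be neither dropped nor lowered (Proposition 1).
3. The whole chain (4) holds for the cuts that deepen Konno's cut (Proposition 2). It holds for every $\theta>0$ once one inequality is added to the LP relaxation (Proposition 3).

Sections 2 and 3 contain the complete proof of Theorem 1. Section 4 examines the correction to (4), and Section 5 concludes.

### 1.5 Notations

Inequalities between vectors or matrices are entrywise, and $\succeq0$ means positive semidefinite. We write $X_i$ for the $i$-th column of $X$, $e_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector, and $\langle A,B\rangle$ for $\operatorname{tr}(A^\top B)$. The matrix $Y$ is always symmetric. An infeasible maximization problem and an unbounded minimization problem both have value $-\infty$. Unless stated otherwise, $\theta>0$.

## 2 The LP Relaxation

### 2.1 Dual form of the LP bound

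We use LP duality in the following form [8, Chapter 7]: a feasible minimization LP has the same value as its dual, and this value is $-\infty$ when the dual is infeasible.

**Lemma 1.** *The value $\bar\phi^L$ is the maximum of $\ell(Y,y)$ subject to (7a) and (7b).*

*Proof.* Program (6) is feasible because $\theta>0$. Indeed, take the entries of $\Lambda_{m+1}$ large, then take $\beta$ large, and set the other variables to zero. With multipliers $Y\ge0$ and $y\ge0$ for its two constraints, the Lagrangian of (6) is
$$
\ell(Y,y)+\hat q^\top(\hat w-\hat F^\top y)+2\langle\hat\Lambda^\top,\ \hat wy^\top-\hat F^\top Y\rangle .
$$
Its infimum over $\hat q\ge0$ and $\hat\Lambda\ge0$ is $\ell(Y,y)$ if (7a) and (7b) hold, and $-\infty$ otherwise. The stated program is therefore the dual of (6). ∎

### 2.2 Upper bound of the lifted objective

For $u\in\mathbb R^k_+$ and $t\ge0$,
$$
\hat F^\top u\le t\hat w\quad\Longrightarrow\quad u=tz\ \text{ for some } z\in\mathcal F_\tau. \tag{8}
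$$
If $t>0$, take $z=u/t$. If $t=0$, then $u$ is a recession direction of the bounded set $\mathcal F$, so $u=0$ and any $z\in\mathcal F_\tau$ will do.

**Lemma 2.** *Let $(Y,y)$ satisfy (7a) and (7b), and put $t:=1-\theta^\top y$ and $u:=y-Y\theta$. Then*
$$
\ell(Y,y)\le(1-t)\,\bar\phi^K+t\nu+d^\top u. \tag{9}
$$

*Proof.* By (7b) and (8), each column of $Y$ has the form $Y_i=y_iz^i$ with $z^i\in\mathcal F_\tau$. Since $e_i/\theta_i\in\Delta(\theta)$, we have $\Psi(e_i/\theta_i,z^i)\le\bar\phi^K$. Multiplying by $\theta_iy_i\ge0$ gives
$$
Q_i^\top Y_i+d_iy_i+\theta_i\,d^\top Y_i+\theta_iy_i\,\nu\ \le\ \theta_iy_i\,\bar\phi^K. \tag{10}
$$
The sum over $i$ is $\ell(Y,y)-d^\top u-t\nu\le(1-t)\bar\phi^K$. ∎

## 3 Comparison of the Bounds

**Theorem 1.** *For every $\theta>0$,*
$$
\max\{\bar\phi^K,\nu\}\ \ge\ \bar\phi^L\ \ge\ \bar\phi^D\ \ge\ \phi^*
\qquad\text{and}\qquad
\bar\phi^K\ \ge\ \bar\phi^D .
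$$
*In particular, (4) holds whenever $\bar\phi^K\ge\nu$.*

*Proof.* If $y\in\mathcal F_\tau\cap\Delta(\theta)$, then $(yy^\top,y)$ satisfies (7a)–(7d) and has objective value $\Phi(y)$. Hence $\bar\phi^D\ge\phi^*$. Lemma 1 gives $\bar\phi^L\ge\bar\phi^D$.

Let $(Y,y)$, $t$ and $u$ be as in Lemma 2. We have $0\le t\le1$ by (7a), and $u\ge0$ by row $m+1$ of $\hat F^\top Y\le\hat wy^\top$. Since $d\le0$, inequality (9) yields $\ell(Y,y)\le\max\{\bar\phi^K,\nu\}$. By Lemma 1, $\bar\phi^L\le\max\{\bar\phi^K,\nu\}$.

Suppose that (7c) holds as well. Its column $m+1$ reads $\hat F^\top u\le t\hat w$, so $u=tz$ with $z\in\mathcal F_\tau$ by (8). Then $t\nu+d^\top u=t\,\Psi(0,z)\le t\bar\phi^K$, and (9) yields $\ell(Y,y)\le\bar\phi^K$. Hence $\bar\phi^D\le\bar\phi^K$. ∎

**Remark 1.** The upper estimates use neither $Q\succeq0$ nor (7d), and formula (3) plays no role. Theorem 1 therefore holds for any symmetric $Q$ and any $\tau$ with $\mathcal F_\tau\neq\emptyset$. It also holds with $\bar\phi^D$ replaced by the RLT bound, which is defined by (7a)–(7c).

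**Remark 2.** Theorem 1 extends to $\theta\ge0$, with a supremum in (5). Positivity of $\theta$ was used in two places.

- For the feasibility of (6), boundedness of $\mathcal F$ and LP duality give $a\ge0$ with $Fa\ge\mathbf 1$. Take $\Lambda=s\mathbf 1a^\top$ with $s$ large, then $q=s'a$ with $s'$ large, and set the other variables to zero.
- For (10), we may assume $\bar\phi^K<\infty$. If $\theta_i=0$, then $\Psi(se_i,z^i)\le\bar\phi^K$ for all $s>0$. This forces $Q_i^\top z^i+d_i\le0$, and multiplying by $y_i$ gives (10).

## 4 The First Inequality Revisited

### 4.1 A counterexample

The multipliers constructed in [7, Lemma 8] have $\beta=\bar\phi^K-\nu$. In [7, Proposition 4] they are inserted into (6), which requires $\beta\ge0$. That step tacitly assumes $\bar\phi^K\ge\nu$. We now show that the conclusion itself can fail without this assumption.

**Proposition 1.** *For every $N>1$ there is an instance with $k=2$ and $\theta>0$ that satisfies all the assumptions of Section 1.1 and has*
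$$
\nu=0,\qquad \bar\phi^K=-1,\qquad \bar\phi^L\ge-1/N>\bar\phi^K .
$$

*Proof.* Let $v:=(1,-1)^\top$ and $\varepsilon:=(N-1)/(2N^2)\in(0,1)$. Take
$$
Q=N\mathbf 1\mathbf 1^\top+2N^2vv^\top,\qquad d=-N\mathbf 1,\qquad \nu=0,\qquad \theta=\mathbf 1,
$$
$$
\mathcal F=\{y\ge0:\ \mathbf 1^\top y\le1,\ -\varepsilon\le v^\top y\le\varepsilon\},\qquad \nu_R=2/N,\qquad\delta=1/N .
$$
Then $Q$ is positive definite, $\mathcal F$ is bounded with nonempty interior, and (2) holds. The convex function $\Phi(se_i)=(N+2N^2)s^2-2Ns$ vanishes at $s=0$ and equals $\nu_R-\delta>0$ at $s=1/N$. So (3) gives $\tau=N\mathbf 1$, and $\mathcal F_\tau=\{y\in\mathcal F:\mathbf 1^\top y\ge1/N\}$ is nonempty.

As $\Psi$ is affine in $x$, it suffices in (5) to consider the vertices $0,e_1,e_2$ of $\Delta(\theta)$. For $z\in\mathcal F_\tau$,
$$
\Psi(0,z)=-N\mathbf 1^\top z\le-1,\qquad
\Psi(e_i,z)=\pm2N^2v^\top z-N\le 2N^2\varepsilon-N=-1 .
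$$
The first inequality is tight at $z=\mathbf 1/(2N)$. Hence $\bar\phi^K=-1$.

Now let
$$
y=\frac{\mathbf 1}{2N},\qquad Y=\frac{\mathbf 1\mathbf 1^\top+\varepsilon vv^\top}{4N}.
$$
The points $y$ and $Y_i/y_i=(\mathbf 1\pm\varepsilon v)/2$ lie in $\mathcal F_\tau\cap\Delta(\theta)$, so (7a) and (7b) hold. By Lemma 1,
$$
\bar\phi^L\ge\ell(Y,y)=(1+2N\varepsilon)-2=-1/N. \qquad ∎
$$

As $N\to\infty$, the value $\bar\phi^L$ approaches $\nu$ while $\bar\phi^K$ stays fixed. Scaling and shifting the objective and the reference value produces any prescribed pair $\bar\phi^K<\nu$. In this range, the estimate $\bar\phi^L\le\nu$ of Theorem 1 is thus the best possible in terms of $\bar\phi^K$ and $\nu$.

### 4.2 Cuts that deepen Konno's cut

Let $g(x):=\max\{\Psi(x,z):z\in\mathcal F_\tau\}$ and $0<\delta'<\nu_R-\nu$. Konno's cut is given by the vector $\theta_K$ with entries
$$
(\theta_K)_i:=\inf\{\eta>0:g(e_i/\eta)\le\nu_R-\delta'\}.
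$$

**Proposition 2.** *Let $\theta\ge0$. If $\theta_i\le(\theta_K)_i$ for some $i$ with $(\theta_K)_i>0$, then $\bar\phi^K>\nu$ and (4) holds.*

*Proof.* We have $g(e_i/\eta)>\nu_R-\delta'$ for $0<\eta<(\theta_K)_i$. The function $g$ is a maximum of finitely many affine functions, so it is continuous. Thus $x:=e_i/(\theta_K)_i$ satisfies $g(x)\ge\nu_R-\delta'>\nu$. Since $x\in\Delta(\theta)$, we get $\bar\phi^K\ge g(x)>\nu$. Now apply Theorem 1 and Remark 2. ∎

The algorithm of [7] tests only vectors $\theta\le\theta_K$. Proposition 2 covers all of them unless $\theta_K=0$, in which case Konno's cut already removes the whole feasible region. The counterexample therefore does not affect that algorithm.

### 4.3 An LP bound that fits the chain for every cut

Let $\bar\phi^{L+}$ be the maximum of $\ell(Y,y)$ subject to (7a), (7b) and the single additional linear inequality
$$
d^\top(y-Y\theta)\le(1-\theta^\top y)\,\big(g(0)-\nu\big). \tag{11}
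$$

**Proposition 3.** *For every $\theta>0$, we have $\bar\phi^K\ge\bar\phi^{L+}\ge\bar\phi^D\ge\phi^*$.*

*Proof.* In the notation of Lemma 2, inequality (11) reads $t\nu+d^\top u\le t\,g(0)$. Since $t\ge0$ and $g(0)\le\bar\phi^K$, inequality (9) gives $\bar\phi^{L+}\le\bar\phi^K$. By the last paragraph of the proof of Theorem 1, every pair satisfying (7a)–(7c) has $t\nu+d^\top u=t\,\Psi(0,z)$ for some $z\in\mathcal F_\tau$. Such a pair satisfies (11), so $\bar\phi^{L+}\ge\bar\phi^D$. The last inequality is part of Theorem 1. ∎

## 5 Conclusion

The comparison of Konno's bound with the LP and DNN bounds reduces to inequality (9). Its first term accounts for the $k$ nonzero vertices of $\Delta(\theta)$, and the remaining terms account for the origin. The DNN relaxation bounds the contribution of the origin by $t\bar\phi^K$, whereas the LP relaxation guarantees only $t\nu$. This is why the DNN bound always dominates Konno's bound, while the LP bound needs the condition $\bar\phi^K\ge\nu$ or the extra inequality (11).
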